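# SINGLE MACHINE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES: THE EFFICIENCY FRONTIER FOR PIECEWISE LINEAR COSTS IN NEAR-OPTIMAL TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A single machine processes $n$ jobs whose durations can be shortened, within given intervals, at a linear cost. Each job also has a non-decreasing piecewise linear completion cost, and these functions have $L$ pieces in total. We seek the efficiency frontier for the maximum completion cost and the total compression cost. The best earlier running time known to us is $O(n^3L)$, due to Shakhlevich, Shioura and Strusevich. We give a deterministic algorithm that uses $O(n^2L\,\alpha(n))$ arithmetic operations and comparisons, where $\alpha$ is the inverse Ackermann function. For all $L\ge n\ge 8$ we construct instances whose frontier has $\Omega(n^2L)$ break-points. Thus, among algorithms that list the frontier, ours is worst-case optimal up to a factor $O(\alpha(n))$. The remaining gap concerns only the size of the frontier: if $g\ge1$ is non-decreasing and every frontier has at most $n^2L\,g(n)$ break-points, then the same algorithm runs in $O(n^2L\,g(n))$ time.

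*Keywords:* Single machine scheduling; Controllable processing times; Efficiency frontier; Upper envelope; Cutting

## 1. Introduction

When processing times are controllable, a scheduler can pay to shorten some jobs so that they and their successors finish earlier. Subcontracting part of an order is one example, and omitting the optional part of a computation is another. The full curve that relates payment to performance lets the decision-maker choose a budget after seeing what each budget achieves. Surveys of the area can be found in [10, 13].

The model is as follows. A set $N=\{1,\dots,n\}$ of jobs is processed on one machine from time zero, without preemption or idle time. Job $j$ receives a duration $p_j\in[\underline p_j,\overline p_j]$, where $\underline p_j\ge0$, and its *compression* is $h_j=\overline p_j-p_j$. If $C_j$ denotes its completion time, the two objectives are

$$F=\max_{j\in N}f_j(C_j),\qquad K=\sum_{j\in N}c_jh_j,$$

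where $c_j\ge0$. We reserve the letter $\alpha$ for the inverse Ackermann function.

Let $P=\sum_j\overline p_j$. Each $f_j$ is non-decreasing, left-continuous and piecewise linear on $[\underline p_j,P]$, and is given by the sorted list of its $m_j$ pieces. Flat pieces and upward jumps are allowed. We put $L=\sum_jm_j$, so that $L\ge n$. Running times count arithmetic operations and comparisons at unit cost.

A schedule is *Pareto optimal* if no schedule is better in one objective and at least as good in the other. The pairs $(F,K)$ of such schedules form the *efficiency frontier*. It consists of line segments and isolated points, and is described by its break-points. Problem $1|p_j=\overline p_j-h_j|(F,K)$ asks for this description, in increasing order of $F$.

We briefly review earlier work. Van Wassenhove and Baker [15] study the case of totally ordered cost functions, and Tuzikov [14] approximates the frontier for general ones. For piecewise linear costs and $\underline p_j=0$, Hoogeveen and Woeginger [7] find the frontier in $O(n^4L^2)$ time. The closest work is that of Shakhlevich, Shioura and Strusevich [11], who obtain $O(n^3L)$ time for arbitrary lower bounds. They divide the range of $F$ into $O(nL)$ stripes with a fixed job order, and solve a parametric linear program over a base polyhedron in $O(n^2)$ time per stripe. Submodular methods have since been applied to models with release dates and parallel machines [12, 13]. We know of no improvement of the $O(n^3L)$ bound for the present problem.

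We prove three results.

- The frontier can be found in $O(n^2L\,\alpha(n))$ time (Theorem 1).
- For all $L\ge n\ge8$ it can have $\Omega(n^2L)$ break-points, even with continuous, strictly increasing costs. In particular, linear costs can give $\Omega(n^3)$ break-points (Theorem 2).
- Any bound $n^2L\,g(n)$ on the number of break-points that holds for all instances, with $g\ge1$ non-decreasing, also bounds the running time of our algorithm up to a constant factor (Theorem 3).

We do not determine whether the factor $\alpha(n)$ is necessary. By the third result, if it can be removed from the size of the frontier, it disappears from the running time as well.

Our starting point is the greedy solution of [11], which we read as a weighted sum of $n$ maximum tardiness functions. We bound their complexity by the theorem of Hart and Sharir [5] on envelopes of segments. Computing them separately by a general envelope algorithm [6] and sorting the break-points would cost a logarithmic factor. Instead, we compute them together, already in sorted order, by a recursion based on cuttings [3, 8].

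The merging step of the recursion uses the kind of monotonicity familiar from matrix searching [1], and tracks it in the manner of a kinetic data structure [2]. Theorem 3 is similar in spirit to the result of Pettie and Ramachandran [9], who prove an algorithm optimal without determining its running time, although our argument is different. Arrangements of lines are also used in [4], for a different trade-off curve.

Section 2 restates the problem geometrically, and Section 3 presents the algorithm. Section 4 proves the lower bound and the optimality statement. Section 5 contains concluding remarks.

## 2. Bicriteria Problem: Geometric Formulation

In this section we reduce the problem to $O(L/n)$ geometric problems, each with $O(n)$ line segments.

Let $y_0=\max_jf_j(\underline p_j)$ and $y_1=\max_jf_j(P)$. Every schedule has $y_0\le F\le y_1$. For $y\ge y_0$, the condition $f_j(C_j)\le y$ is equivalent to $C_j\le d_j(y)$, where

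$$d_j(y)=\max\{t\in[\underline p_j,P]: f_j(t)\le y\}.$$

The deadline $d_j$ is a non-decreasing, right-continuous, piecewise linear function with at most $2m_j$ pieces. It is obtained from $f_j$ in $O(m_j)$ time.

Let $K^*(y)$ be the least compression cost of a schedule with $F\le y$, or $+\infty$ if there is none. The frontier consists of the points $(y,K^*(y))$ such that $K^*(y')>K^*(y)$ for all $y'<y$. Thus it suffices to compute the graph of $K^*$ and delete each maximal horizontal part, keeping its left end.

Number the jobs so that $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$. For $0\le i\le n$ define

$$p^{(i)}=(\overline p_1,\dots,\overline p_i,\underline p_{i+1},\dots,\underline p_n).$$

For a vector $x$ and $J\subseteq N$, write $x(J)=\sum_{j\in J}x_j$. With $N_t=\{j:d_j(y)\le t\}$, let

$$T_i(y)=\max_{t\ge0}\{p^{(i)}(N_t)-t\}=\max_{J\subseteq N}\Big\{p^{(i)}(J)-\max_{j\in J}d_j(y)\Big\},\tag{1}$$

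where the empty set contributes $0$. This is the maximum tardiness of the earliest due date (EDD) schedule with durations $p^{(i)}$. The second expression shows that $T_i$ is non-increasing and right-continuous.

The next lemma restates the greedy solution of [11, Section 3], whose rank function takes the value $\overline p_1+\dots+\overline p_i-T_i(y)$ on $\{1,\dots,i\}$. We include a direct proof.

**Lemma 1 (cf. [11])** *For $y\ge y_0$, a schedule with $F\le y$ exists if and only if $T_0(y)=0$. In that case the compressions $h_i=T_i(y)-T_{i-1}(y)$ and the EDD sequence are optimal, and*

$$K^*(y)=\sum_{i=1}^n(c_i-c_{i+1})\,T_i(y).\tag{2}$$

**Proof.** By the EDD rule, durations $p$ admit a schedule that meets the deadlines if and only if $p(N_t)\le t$ for all $t\ge0$. This gives the first claim.

If $p=\overline p-h$ is feasible, then for all $i$ and $t$,

$$p^{(i)}(N_t)\le p(N_t)+h_1+\dots+h_i\le t+h_1+\dots+h_i.$$

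Hence $h_1+\dots+h_i\ge T_i$. Since $K=\sum_i(c_i-c_{i+1})(h_1+\dots+h_i)$, the right-hand side of (2) is a lower bound on the cost. The stated compressions attain this bound and satisfy $0\le h_i\le\overline p_i-\underline p_i$.

To see that they meet the deadlines, fix $t$. Let $U_i$ and $V_i$ be the maxima of $p^{(i)}(N_s)-s$ over $0\le s\le t$ and over $s\ge t$, respectively. Then $T_i=\max\{U_i,V_i\}$ and $U_0=0$. If $i\notin N_t$, then $U_i=U_{i-1}$. If $i\in N_t$, then

$$V_i-V_{i-1}=\overline p_i-\underline p_i\ge U_i-U_{i-1},$$

so $h_i\ge U_i-U_{i-1}$. Summing gives $h(N_t)\ge U_n\ge\overline p(N_t)-t$. □

We now work in the plane with $y$ horizontal and $t$ vertical. A *trapezoid* is a set

$$\Delta=\{(y,t): a<y<b,\ l(y)\le t<u(y)\},$$

where $l$ and $u$ are linear and $l<u$ on the bounded interval $(a,b)$. A *segment* $\sigma$ consists of a linear function $e_\sigma$, a bounded open interval $I_\sigma$ and a weight $w_\sigma\ge0$. It lies *under* a point $(y,t)$ if $y\in I_\sigma$ and $e_\sigma(y)\le t$. Segments may overlap or coincide.

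Given a list $S=(\sigma_1,\dots,\sigma_m)$, let $W_i(y,t)$ be the total weight of those among $\sigma_1,\dots,\sigma_i$ that lie under $(y,t)$. Define

$$G_i(y)=\max_{l(y)\le t<u(y)}\{W_i(y,t)-t\},\qquad 0\le i\le m.\tag{3}$$

The maximum is attained on the lower side of $\Delta$ or on one of the segments. When counting or computing pieces, we identify functions that differ at finitely many points. Adjacent pieces are required to have different linear expressions.

Let $E(m)$ be the largest number of pieces of a function (3), over all trapezoids and all lists of at most $m$ segments. In particular, $E(0)=1$.

**Lemma 2** *For $m\ge1$ we have $E(m)=O(m^2\alpha(m))$.*

**Proof.** There are at most $m+1$ candidates $t=e(y)$ for the maximum in (3), namely $l$ and the functions $e_\sigma$. Each is admissible on an interval of values of $y$. A given segment lies under $(y,e(y))$ for $y$ in an interval. Therefore the graph of $W_i(y,e(y))-e(y)$ consists of at most $2m+1$ line segments, and $G_i$ is the upper envelope of at most $(m+1)(2m+1)$ line segments.

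The upper envelope of $k$ line segments has $O(k\alpha(k))$ pieces [5], and $\alpha(k)=O(\alpha(m))$ for $k=O(m^2)$. □

The *profile* of $(\Delta,S)$ consists of the first linear expression of each of $G_0,\dots,G_m$ and a single list of *records*, one for each subsequent piece of each function. A record gives the left end $y$ of the piece, the index $i$ and the new expression. The list is sorted by $y$. A profile has size $O((m+1)E(m))$.

**Lemma 3** *In $O(L\log(n+1))$ time, $[y_0,y_1]$ can be divided into $O(L/n)$ intervals, each supplied with a trapezoid and a list of at most $4n$ segments, so that on each interval $T_0,\dots,T_n$ are among the functions (3), with known indices.*

**Proof.** The functions $d_j$ have fewer than $2L$ break-points in $(y_0,y_1)$, counted with multiplicity. Merge their sorted lists and cut at every $n$-th entry. Over each resulting non-empty open interval, the functions $d_j$ have at most $2n$ pieces in total.

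Turn each piece of $d_j$ into a *mandatory* segment of weight $\underline p_j$ and an *optional* segment of weight $\overline p_j-\underline p_j$. List the mandatory segments first, followed by the optional ones in the order of their jobs. Take $l=0$ and $u=P+1$. By (1), $T_0$ is the function (3) for the prefix of mandatory segments. For $i\ge1$, $T_i$ is the function for the prefix that ends with the last optional segment of job $i$. □

Unlike a stripe in [11], one of these intervals may contain $\Theta(n^2)$ changes of the EDD order.

## 3. Bicriteria Problem: Solution via Cuttings

We compute a profile by subdividing the trapezoid. We first show how to combine the profiles of two trapezoids that lie one on top of the other, without any sorting.

**Lemma 4** *Let $\Delta^-$ and $\Delta^+$ be trapezoids over the same interval $(a,b)$, such that the upper side of $\Delta^-$ is the lower side of $\Delta^+$. Let $S$ be a list of $m\ge1$ segments. From the profiles of $(\Delta^-,S)$ and $(\Delta^+,S)$, the profile of $(\Delta^-\cup\Delta^+,S)$ can be computed in $O(mE(m))$ time.*

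**Proof.** Denote the given functions by $G_i^-$ and $G_i^+$, so that the required ones are $G_i=\max\{G_i^-,G_i^+\}$. Put $D_i=G_i^+-G_i^-$. We claim that

$$D_0(y)\le D_1(y)\le\dots\le D_m(y).\tag{4}$$

Let $(y,v)$ be on the common side, and pass from $i-1$ to $i$. If $\sigma_i$ lies under $(y,v)$, then $G^+$ increases by exactly $w_{\sigma_i}$ and $G^-$ by at most that amount. Otherwise $G^-$ is unchanged and $G^+$ does not decrease. This proves (4).

Sweep $y$ from $a$ to $b$, keeping the current expressions of all $G_i^-$, $G_i^+$ and $G_i$ in arrays. Call $i$ *positive* if $D_i>0$ immediately to the right of $y$. This is tested in constant time from the value and slope of the current expression. By (4), the positive indices form a suffix $\{\tau,\dots,m\}$, where $0\le\tau\le m+1$. Immediately to the right of $y$ we have $G_i=G_i^-$ for $i<\tau$ and $G_i=G_i^+$ for $i\ge\tau$. Initialization takes $O(m)$ time.

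The next stop $y'$ is the smallest number greater than $y$ among:

- the end $b$;
- the abscissae of the next records in the two input lists;
- the roots of the current expressions of $D_{\tau-1}$ and $D_\tau$, whenever these functions exist and the expressions are non-constant.

On $(y,y')$ no input expression changes, and the inequalities $D_{\tau-1}\le0$ and $D_\tau>0$ persist. By (4), no expression of any $G_i$ changes there.

If $y'<b$, apply all input records with abscissa $y'$. Then decrease $\tau$ while $\tau-1$ is a positive index, or increase it while $\tau$ is a non-positive index. Finally, examine each index that occurred in a record or was passed by $\tau$, and output a record if the expression of $G_i$ has changed. The output is produced in sorted order.

For each $i$, the break-points of $G_i^-$ and $G_i^+$ divide $(a,b)$ into at most $2E(m)$ intervals. On each of them $D_i$ is linear and has at most one isolated root. Hence index $i$ accounts for $O(E(m))$ records, roots and changes of positivity. Every stop before $b$ is due to a record or a root, and every step of $\tau$ is due to a change of positivity. The total time is $O(mE(m))$. □

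For the subdivision we use the following result of Matoušek [8] and Chazelle [3]. Given $k$ lines and $r\ge1$, the plane can be covered by $O(r^2)$ possibly unbounded triangles with disjoint interiors, such that each interior meets at most $k/r$ of the lines. Such a cover is a *$(1/r)$-cutting*. For fixed $r$ it can be found deterministically in $O(k)$ time.

We count repeated lines with multiplicity. This case follows by the usual symbolic perturbation, because a line that meets the interior of a limit triangle also meets it under a sufficiently small perturbation.

The intersection of a triangle with the closure of a trapezoid $\Delta$ has at most seven vertices, so vertical lines divide it into at most six trapezoids. We call these *cells*. There is thus an absolute integer constant $\beta\ge10$ such that, for every $\rho\ge1$, a $(1/(3\rho))$-cutting as above yields at most $\beta\rho^2$ cells. We fix

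$$\rho=2\beta.$$

**Algorithm Profile$(\Delta,S)$**

**Step 1.** If $S$ is empty, return $G_0=-l$.

**Step 2.** For each segment, take its supporting line and the two vertical lines through its ends. Compute a $(1/(3\rho))$-cutting for these $3m$ lines, and divide $\Delta$ into cells.

**Step 3.** For each cell $\Delta'$ do the following:

- **(a)** Form the sublist $S'$ of those segments for which at least one of the three lines meets the interior of $\Delta'$.
- **(b)** Compute the profile of $(\Delta',S')$ recursively.
- **(c)** Convert it into the profile of $(\Delta',S)$.

**Step 4.** Divide $(a,b)$ at the left and right ends of all cells. Over each resulting interval, the cells form a stack. Restrict their profiles to that interval and merge them from bottom to top by Lemma 4.

**Step 5.** Concatenate the profiles of these intervals, inserting a record at a junction for each function whose expression changes there.

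**Lemma 5** *Algorithm Profile is correct. Moreover, for $m\ge1$ the following hold with absolute implied constants.*

*(a) If $E(k)\le\gamma k^2$ for all $1\le k\le m$, the algorithm takes $O(\gamma m^3)$ time on lists of at most $m$ segments.*

*(b) $E(m)=O(E(\lfloor m/\rho\rfloor))$.*

**Proof.** The cutting guarantees that $|S'|\le m/\rho$. Consider a segment $\sigma\notin S'$. Its vertical lines miss the interior of $\Delta'$, so the range of $y$ in $\Delta'$ is contained in $I_\sigma$ or disjoint from it. Throughout this range, its supporting line is either on or below the lower side of $\Delta'$, or on or above the upper side. Since the upper side is excluded from the cell, $\sigma$ lies under all points of $\Delta'$ or under none.

It follows that function number $i$ of $(\Delta',S)$ equals function number $i'$ of $(\Delta',S')$ plus a constant $\kappa_i$. Here $i'$ counts the segments among $\sigma_1,\dots,\sigma_i$ that belong to $S'$, and $\kappa_i$ is the total weight of the remaining ones among them that lie under all of $\Delta'$. All pairs $(i',\kappa_i)$ are found in one pass through $S$.

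Step 3(c) copies each initial expression and each record with index $i'$ to the consecutive indices $i$ that correspond to $i'$, adding $\kappa_i$. This preserves the order of records and takes $O(mE(m))$ time. In Step 4, every union of consecutive members of a stack is a trapezoid, so Lemma 4 applies. This proves correctness.

The numbers of cells, intervals and merges are bounded by constants. The work outside the recursive calls is therefore $O(mE(m))$. Let $R(m)$ be the worst-case time for at most $m$ segments. Charge calls on empty lists to their parents, so that $R(0)=0$. Under the assumption of (a), there is an absolute constant $\theta$ such that

$$R(k)\le\beta\rho^2R(\lfloor k/\rho\rfloor)+\theta\gamma k^3,\qquad1\le k\le m.$$

Since $\beta\rho^2/\rho^3=1/2$, induction gives $R(k)\le2\theta\gamma k^3$.

For (b), each function produced in Step 3(c) has at most $E(\lfloor m/\rho\rfloor)$ pieces. The maximum of two functions with $q$ and $q'$ pieces has at most $2(q+q')$ pieces. Each $G_i$ is formed by a constant number of restrictions, such maxima and concatenations, which gives the bound. □

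The complete procedure is as follows.

**Algorithm Frontier**

**Step 1.** Sort the jobs by $c_j$, compute the deadlines $d_j$, and construct the intervals and lists of Lemma 3.

**Step 2.** For each interval, from left to right, do the following:

- **(a)** Run Algorithm Profile.
- **(b)** Scan the records, maintaining the expressions of $T_0,\dots,T_n$ and of the sum (2). Wherever $T_0=0$, output this sum as $K^*$.

**Step 3.** Put $K^*(y)=0$ for $y\ge y_1$. Join adjacent pieces with the same expression, and delete the horizontal parts except for their left ends.

Correctness follows from Lemmas 1, 3 and 5. The finitely many values ignored by the profiles are recovered by right-continuity of the functions $T_i$.

In Step 2(b), a record changes at most one term of (2) and at most two of the differences $h_i=T_i-T_{i-1}$. This step therefore takes time linear in the size of the profile, even if the functions $h_i$ are reported too. By Lemmas 2 and 5(a), each of the $O(L/n)$ intervals requires $O(n^3\alpha(n))$ time. The resulting total also covers Steps 1 and 3, and we obtain our main result.

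**Theorem 1** *Problem $1|p_j=\overline p_j-h_j|(F,K)$ with non-decreasing, left-continuous, piecewise linear costs having $L$ pieces in total is solvable deterministically in $O(n^2L\,\alpha(n))$ time. Within the same time, optimal compressions of all jobs can be found as piecewise linear functions of the bound on $F$. In particular, the frontier has $O(n^2L\,\alpha(n))$ break-points.*

## 4. Size of the Efficiency Frontier

In this section we show that a single tardiness-type function with $q$ suitable break-points can be turned into a frontier with $kq/2$ break-points, using two copies of its jobs and $k$ further jobs. This construction yields both the lower bound and the optimality statement.

A *system* on a compact interval consists of continuous piecewise linear functions $e_0,e_1,\dots,e_m$ and weights $w_1,\dots,w_m\ge0$. We call $e_0$ the *floor*. The *value* of the system is

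$$\Lambda(y)=\max_{t\ge e_0(y)}\Big\{\sum_{j\ge1:\,e_j(y)\le t}w_j-t\Big\}=\max_{J\subseteq\{1,\dots,m\}}\Big\{w(J)-\max_{j\in J\cup\{0\}}e_j(y)\Big\}.$$

By the second expression, $\Lambda$ is continuous, and it changes by at most $\delta$ if each $e_j$ changes by at most $\delta$.

An interior point is *regular* if it has a neighbourhood in which all $e_j$ are linear and any two of them either coincide or do not meet. All but finitely many points are regular. A *corner* is a regular point at which $\Lambda$ changes slope.

**Lemma 6** *Suppose that a system of $m+1$ functions, with $\lambda$ pieces in total, has $q$ corners. For every $k\ge1$ there is a scheduling instance with $2m+2+k$ jobs whose frontier has at least $kq/2$ break-points. Its cost functions are continuous and strictly increasing, and have at most $2\lambda+k$ pieces in total.*

**Proof.** Rescale the interval to $[0,1]$. We first make two slightly different copies of the system whose values cross often. We then place $k$ short compressible jobs between the copies.

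*Removing ties.* Put

$$\varphi_j(y)=\sum_{i\ge1:\,e_i(y)\le e_j(y)}w_i-e_j(y),\qquad0\le j\le m.$$

Call $j$ *critical* at $y$ if $e_j(y)\ge e_0(y)$ and $\varphi_j(y)=\Lambda(y)$. Some index is always critical.

Choose *test points* $z_s^-<z_s^+$ on the two sides of the $s$-th corner. Take them inside its regular neighbourhood and in the interiors of the two adjacent pieces of $\Lambda$, with the intervals $[z_s^-,z_s^+]$ pairwise disjoint. If $j$ is critical at one of these two points, then $\varphi_j$ is linear and at most $\Lambda$ throughout the neighbourhood. Its slope therefore equals that of $\Lambda$ at the test point. Hence no index is critical at both $z_s^-$ and $z_s^+$.

Add to each $e_j$ a constant $\delta_j$ with $|\delta_j|\le\delta$. For small $\delta$, all strict inequalities between the functions at test points are preserved. At these points each $\varphi_j$ increases by at most $\delta$, and $\Lambda$ decreases by at most $\delta$. So, for small $\delta$, no new index becomes critical.

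A tie between two values $e_j$, or two values $\varphi_j$, at a test point forces some difference $\delta_j-\delta_{j'}$ into a fixed finite set. We choose the constants to avoid all such ties. Each test point now has exactly one critical index, and the indices at $z_s^-$ and $z_s^+$ differ.

*Two copies.* Colour the indices $0,\dots,m$ red and blue. Call $s$ *good* if its two critical indices have different colours. A uniformly random colouring makes each $s$ good with probability $1/2$, so we can fix a colouring with at least $q/2$ good values of $s$.

Let $\eta>0$ be smaller than every gap between two values $e_j$, or two values $\varphi_j$, at a test point. Form a system $(e_j')$ by adding $\eta$ to the blue functions, and a system $(e_j'')$ by adding $\eta$ to the red ones. Denote their values by $\Lambda'$ and $\Lambda''$, and let $D=\Lambda'-\Lambda''$.

At a test point, neither change affects the order of the functions or the critical index. Thus $D=\eta$ there if the critical index is red, and $D=-\eta$ if it is blue. For each good $s$, the continuous function $D$ therefore takes every value in $(-\eta,\eta)$ on $(z_s^-,z_s^+)$.

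Let $X$ be the finite set consisting of $0$, $1$, and the non-regular points and corners of both copies. Choose $0<\varepsilon<\eta/k$ such that

$$i\varepsilon\notin D(X),\qquad1\le i\le k.\tag{5}$$

*The instance.* Let $\omega=w_1+\dots+w_m$. Choose $A$ larger than $\omega+\eta$ and larger than the absolute values of all $e_j'$, $e_j''$ and their slopes. Each job is given the deadline $Ay+10A+\text{offset}$, for $y\in[0,1]$, according to the following table.

| Jobs | Offset | Processing time |
|---|---|---|
| early floor job | $e_0'(y)$ | in $[0,20A]$ |
| early jobs, $1\le j\le m$ | $e_j'(y)$ | fixed, $w_j$ |
| $k$ middle jobs | $4A$ | in $[0,\varepsilon]$ |
| late floor job | $8A+e_0''(y)$ | fixed, $8A-\omega$ |
| late jobs, $1\le j\le m$ | $8A+e_j''(y)$ | fixed, $w_j$ |

The deadlines are continuous and strictly increasing. They take values in $(9A,20A)$, which is contained in $[\underline p_j,P]$ for every job. Let each cost function be the inverse of the corresponding deadline, with its first and last pieces extended linearly. These costs induce the prescribed deadlines on $[0,1]$ and have at most $2\lambda+k$ pieces.

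Number the early floor job first, the middle jobs next and the others last. Take the unit costs $c_j$ positive and strictly decreasing. The total mandatory processing time is $8A+\omega<9A$, so $T_0=0$ on $[0,1]$.

We claim that, for $0\le i\le k$ and $y\in[0,1]$,

$$T_{i+1}(y)=10A-Ay+\max\{\Lambda'(y),\ \Lambda''(y)+i\varepsilon\}.\tag{6}$$

Write $t=Ay+10A+x$ in the first expression of (1), and consider four ranges of $x$.

- For $x<e_0'(y)$ and $t\ge0$, the expression is at most $\omega<A$.
- For $e_0'(y)\le x<4A$, its maximum is $10A-Ay+\Lambda'(y)$.
- For $4A\le x<8A+e_0''(y)$, it is at most $10A-Ay+2\omega+k\varepsilon-4A$, which is less than $10A-Ay-2A$.
- For $x\ge8A+e_0''(y)$, its maximum is $10A-Ay+\Lambda''(y)+i\varepsilon$.

Since $\Lambda'\ge-e_0'>-A$, the second range dominates the first and the third. This proves (6).

The slopes of $\Lambda'$ and $\Lambda''$ are less than $A$ in absolute value, so the functions (6) are strictly decreasing. By (2), so is $K^*$ on $[0,1]$, and its graph over $(0,1)$ belongs to the frontier.

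*Counting break-points.* For each good $s$ and each $1\le i\le k$, choose $z\in(z_s^-,z_s^+)$ with $D(z)=i\varepsilon$. This gives at least $kq/2$ distinct points, and by (5) none lies in $X$. The slope of $D$ at $z$ is non-zero, since otherwise $D$ would equal $i\varepsilon$ at a neighbouring point of $X$. By (6), the slope of $T_{i+1}$ strictly increases at $z$.

Near $z$, all deadlines are linear and their order, including ties, is constant. Every term of (2) is therefore convex near $z$, and no term can cancel this increase. Since $c_{i+1}>c_{i+2}$, the function $K^*$ has a break-point at $z$. □

### 4.1. A Lower Bound

We apply Lemma 6 to a system in which parallel lines pass, one at a time, through a family of horizontal lines.

**Lemma 7** *For all integers $\mu,r\ge1$ there is a system of $2\mu+1$ functions, each with at most $r$ pieces, that has at least $r\mu^2$ corners.*

**Proof.** First let $r=1$. On $[0,3\mu^2]$ take the floor $0$, the constant functions $1,\dots,\mu$ with weight $1/2$ each, and the *moving* functions $y-3\mu v$, $0\le v<\mu$, with weight $\mu$ each.

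Let $y=3\mu v+x$, where $j<x<j+1$ and $j,v\in\{0,\dots,\mu-1\}$. The moving functions with index greater than $v$ are below the floor and have total weight $\kappa=\mu(\mu-1-v)$. The candidates for $\Lambda(y)$ are as follows.

- The floor and the constants $1,\dots,j$ give at most $\kappa$.
- Moving function $v$ gives $\kappa+\mu+j/2-x$.
- The best of the constants $j+1,\dots,\mu$ gives $\kappa+\mu-(j+1)/2>\kappa$.
- Moving function $v-s$, with $s\ge1$, gives $\kappa+\mu/2+(s+1)\mu-x-3\mu s<\kappa$.

Consequently,

$$\Lambda(y)=\kappa+\mu+j/2-\min\{x,\ j+1/2\}.$$

The slope changes at $x=j+1/2$, where no two functions meet. This gives a corner for each of the $\mu^2$ pairs $(j,v)$.

For general $r$, compose all functions with a continuous zigzag function on $[0,1]$ that has $r$ linear pieces, each with range $[0,3\mu^2]$. Every corner is reproduced $r$ times. □

**Theorem 2** *For all integers $L\ge n\ge8$ there is an instance with $n$ jobs and continuous, strictly increasing cost functions, having at most $L$ pieces in total, whose frontier has at least $n^2L/4096$ break-points. For $L=n$ all its cost functions are linear.*

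**Proof.** Put $\mu=\lfloor n/8\rfloor$, $r=\lfloor L/n\rfloor$ and $k=n-4\mu-2$. Then $\mu\ge n/16$, $r\ge L/(2n)$ and $k\ge n/4$. Lemmas 6 and 7 give an instance with $4\mu+2+k=n$ jobs and at most $(4\mu+2)r+k\le nr\le L$ pieces. Its frontier has at least $kr\mu^2/2\ge n^2L/4096$ break-points. □

Thus every algorithm that lists the frontier needs $\Omega(n^2L)$ time in the worst case.

### 4.2. Optimality of the Algorithm

The factor $\alpha(n)$ enters Theorem 1 only through Lemma 2. We now show that if the intermediate functions (3) can have many pieces, then some frontier is correspondingly large.

**Theorem 3** *Let $g\ge1$ be a non-decreasing function such that, for all $n$ and $L$, every instance with $n$ jobs and $L$ pieces has a frontier with at most $n^2L\,g(n)$ break-points. Then Algorithm Frontier runs in $O(n^2L\,g(n))$ time.*

**Proof.** We first prove that

$$E(m)=O\big(m^2g(3m+2)\big),\qquad m\ge1.\tag{7}$$

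Take a trapezoid and a list for which a function $G$ of the form (3) has $E(m)$ pieces. By truncating the list and padding it with segments of weight zero, we may assume that there are exactly $m$ segments and that $G=G_m$.

Let $Y\subseteq[a,b]$ consist of $a$, $b$, the abscissae of segment ends, and the abscissae of crossings of distinct lines among $l$, $u$ and the supporting lines. Then $|Y|=O(m^2)$, and $G$ is continuous outside $Y$.

For each $j$, the set

$$J_j=\{y\in I_{\sigma_j}\cap(a,b): e_{\sigma_j}(y)<u(y)\}$$

is empty or is an interval with ends in $Y$. Choose $M>\max_{[a,b]}u+\sum_jw_{\sigma_j}$. Put $e_j=e_{\sigma_j}$ on $J_j$ and $e_j=M$ elsewhere. Make $e_j$ continuous by linear interpolation in small neighbourhoods of the ends of $J_j$. Choose these neighbourhoods so that their closures contain no break-point of $G$ outside $Y$.

With the floor $e_0=l$ and the weights $w_{\sigma_j}$, we obtain a system with at most $5m+1$ pieces. Outside $Y$ and the chosen neighbourhoods, its value equals $G$. Indeed, a choice of $t$ in $[u(y),M)$ collects no more weight than a choice just below $u(y)$. A choice $t\ge M$ gives less than $-l(y)$, which is at most $G(y)$.

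Every break-point of $G$ outside $Y$ is therefore a corner, and the system has at least $E(m)-1-|Y|$ corners. Lemma 6 with $k=m$ gives an instance with $3m+2$ jobs and at most $11m+2$ pieces. By the assumption on $g$,

$$\frac m2\big(E(m)-1-|Y|\big)\le(3m+2)^2(11m+2)\,g(3m+2),$$

which proves (7).

Now fix $n$, let $1\le m\le4n$, and put $m'=\lfloor m/\rho\rfloor$. By Lemma 5(b), $E(m)=O(E(m'))$. If $m'=0$, this is $O(1)$. Otherwise, since $\rho\ge20$, we have $3m'+2\le5m'\le20n/\rho\le n$, and we may apply (7). In both cases $E(m)=O(m^2g(n))$.

By Lemma 5(a), each of the $O(L/n)$ intervals is processed in $O(n^3g(n))$ time, and the theorem follows. □

In particular, if any algorithm lists the frontier in $O(n^2L\,g(n))$ time for a non-decreasing $g\ge1$, then Algorithm Frontier satisfies the same bound. It does not need to know $g$.

## 5. Conclusion

For piecewise linear completion costs, we have reduced the time needed to solve problem $1|p_j=\overline p_j-h_j|(F,K)$ from $O(n^3L)$ to $O(n^2L\,\alpha(n))$, and have shown that the output can have size $\Omega(n^2L)$. The gain comes from computing all the rank values of the greedy solution together, across many changes of the job order.

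The exact worst-case size of the frontier remains open, between $\Omega(n^2L)$ and $O(n^2L\,\alpha(n))$. The inverse Ackermann factor is necessary for envelopes of arbitrary segments [16]. However, the $O(m^2)$ segments in Lemma 2 are determined by only $O(m)$ numbers, and we do not know whether their envelope can have more than $O(m^2)$ pieces. By Theorem 3, a proof that all frontiers have $O(n^2L)$ break-points would also show that Algorithm Frontier runs in $O(n^2L)$ time.
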